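\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\he}{he}

\title{Squared Labels for One-Hidden-Layer Neural Networks:\\ Efficient Learning on Thick Shells and SQ Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vempala and Wilmes showed that learning degree-$k$ polynomials on the sphere $S^{n-1}$ has complexity $n^{\Theta(k)}$ in several statistical query models, and their hard functions are single gates. We ask what happens to this bound for neural networks when the sphere is given some thickness.

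Let the input have a uniform direction and a length uniform in $[1-\delta,1]$. We show that every one-hidden-layer network with $m$ polynomial gates of degree at most $k$ can be learned to error $\eps$ from random examples in time $(2/\delta)^{O(k)}\poly(m,n,1/\eps)$. The weights, their signs, the biases and the activations are arbitrary and unknown. For homogeneous networks no thickness is needed: every sum of $m$ signed $k$th powers of linear forms can be learned on the sphere, or from Gaussian examples, in time $2^{O(k)}\poly(m,n,1/\eps)$. The same holds for homogeneous depth-three arithmetic circuits. On a shell of constant thickness we obtain a fully polynomial algorithm for sigmoid networks whose weight vectors have norm up to about $\sqrt{n/\log(mn/\eps)}$.

The algorithms use only correlations with the label and with its square. For such queries we prove a lower bound of $\min\{n,1/\delta\}^{\Omega(k)}$, so the dependence on the thickness is correct. The main tool is a way to follow a sequence of implicit moment matrices that are not positive semidefinite. We preserve only their traces, which Euler's identity keeps away from zero.
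\end{abstract}

\section{Introduction}

A one-hidden-layer neural network (NN) with $m$ gates on $n$ inputs has about $mn$ parameters. If its gates are polynomials of degree $k$, it can be learned by regression in a space of dimension about $n^k$. Vempala and Wilmes~\cite{VW} proved that, for uniform inputs on the unit sphere, gradient descent does this in time $n^{O(k)}$. They also proved $n^{\Omega(k)}$ lower bounds in three statistical query (SQ) models, already for networks with one gate.

Two features of that setting look harmless. First, all inputs have the same length. Second, the queries either are linear in the label or see the label after division by its supremum, which for the hard functions is $n^{\Theta(k)}$ times its typical size. Changing one feature alone does not remove the degree from the exponent. Queries linear in the label cost $n^{\Omega(k)}$ however the length is spread. For Gaussian inputs, whose length is concentrated, unrestricted queries to noisy labels still need an exponent that grows with the degree~\cite{OSSW}.

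In this paper we change both features. The length of the input varies over an interval, and the learner may square the label. The degree then leaves the exponent of $n$ and of $m$, for every network. The base of the exponential in $k$ turns out to be the inverse thickness of the shell, capped at $n$.

\subsection{Results}

Let $n\ge3$ and $0\le\delta\le1$. We write $D_\delta$ for the law of $x=\rho\theta$, where $\theta$ is uniform on $S^{n-1}$ and $\rho$ is independent and uniform on $[1-\delta,1]$. Thus $D_0$ is the uniform distribution on the sphere. Norms of functions refer to the input distribution under discussion. A \emph{network of width $m$ and degree $k$} is a function
\[
 f(x)=\sum_{j=1}^m\phi_j(u_j\cdot x),
\]
where $u_j\in\R^n$ and each $\phi_j$ is a polynomial of degree at most $k$. Output weights and biases are absorbed in the $\phi_j$.

We use only one property of networks. Let $\partial(f)$ be the dimension of the span of $f$ and its partial derivatives of all orders. A network has $\partial(f)\le m(k+1)$, and a sum of $m$ products of $k$ affine forms has $\partial(f)\le m2^k$.

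\begin{definition}
A \emph{quadratic query} of tolerance $\tau$ consists of $i\in\{1,2\}$ and a function $h$ with $\|h\|_2\le1$. The answer is any number within $\tau$ of $\E[f(x)^ih(x)]$. When $i=1$ it is an \emph{inner product query}.

A class is \emph{learnable to error $\eps$ at cost $Q$} if a randomized algorithm, running in time $Q$ and making at most $Q$ quadratic queries of tolerance $1/Q$, returns with probability at least $9/10$ a function $\hat f$ with $\|\hat f-f\|_2\le\eps$. Each query must be given as $h(x)=\E_\omega h(x,\omega)$, with auxiliary randomness $\omega$ and $\E h(x,\omega)^2\le1$. Sampling $\omega$ and evaluating $h(x,\omega)$ or $\hat f(x)$ must take time at most $Q$.
\end{definition}

Time is counted in real arithmetic, with Gaussian sampling and singular value decompositions allowed. The learner knows the parameters of the class and of the distribution. The constants in $O(\cdot)$ and the exponents in $\poly(\cdot)$ are absolute. Every upper bound below also bounds the time and the number of samples for learning from random examples $(x,f(x)+\xi)$, where $\xi$ is independent centered noise with known variance and $\|\xi\|_8\le1$ (Lemma~\ref{lem:simulate}).

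\paragraph{Learning guarantees.}
Our first theorem covers all networks of degree $k$.

\begin{theorem}\label{thm:shell}
Let $0<\delta\le1$. Over $D_\delta$, the polynomials $f$ of degree at most $k$ with $\partial(f)\le r$ and $\|f\|_2\le1$ are learnable to error $\eps$ at cost $(2/\delta)^{O(k)}\poly(n,r,1/\eps)$. In particular, networks of width $m$ and degree $k$ with $\|f\|_2\le1$ are learnable at cost $(2/\delta)^{O(k)}\poly(m,n,1/\eps)$.
\end{theorem}

The individual gates need not be bounded, so they may cancel to any degree. The width may exceed the dimension. For homogeneous targets, rescaling the examples supplies the thickness.

\begin{theorem}\label{thm:sphere}
Over $D_0$, and over the standard Gaussian distribution, the homogeneous polynomials $f$ of degree $k$ with $\partial(f)\le r$ and $\|f\|_2\le1$ are learnable to error $\eps$ at cost $2^{O(k)}\poly(n,r,1/\eps)$.
\end{theorem}

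So the cost is $2^{O(k)}\poly(m,n,1/\eps)$ for the networks $\sum_{j\le m}b_j(u_j\cdot x)^k$, and for sums of $m$ products of $k$ linear forms. The latter include $\ip{A}{x_1\otimes\dots\otimes x_k}$ for any tensor $A$ of CP rank $m$ and independent Gaussian vectors $x_1,\dots,x_k$.

These bounds remain polynomial for logarithmic degree, which lets us treat some smooth activations.

\begin{corollary}\label{cor:smooth}
Consider the networks $f(x)=\sum_{j\le m}b_j\phi(u_j\cdot x+t_j)$ with $\sum_j|b_j|\le1$, $\|u_j\|\le B$ and arbitrary biases $t_j$, over $D_{1/2}$.
\begin{enumerate}
\item[(1)] If $\phi(t)=1/(1+e^{-t})$ and $B\le c\sqrt{n/\log(mn/\eps)}$, for a small absolute constant $c$, they are learnable to error $\eps$ at cost $\poly(m,n,1/\eps)$.
\item[(2)] If $\phi=\cos$, they are learnable to error $\eps$ at cost $2^{O(B^2/n)}\poly(m,n,1/\eps)$.
\end{enumerate}
\end{corollary}

A gate has input of constant size when $B$ is of order $\sqrt n$. The bound in~\cite{VW} for unbiased sigmoid networks on the sphere is $n^{O(B\log(B/\eps))}$.

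\paragraph{Lower bounds.}
Both the square and the thickness are needed. Let $N(n,k)$ be the dimension of the space of spherical harmonics of degree $k$, so $N(n,k)=\Theta_k(n^k)$.

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le1$. Suppose an algorithm makes $q$ queries of tolerance $\tau\le1$ over $D_\delta$, and learns every $f\in\mathcal C$ with $\|f\|_2\le1$ to error $1/4$ with probability at least $1/2$.
\begin{enumerate}
\item[(1)] If the queries are inner product queries and $\mathcal C$ consists of the homogeneous networks of width $k+1$ and degree $k$, then $(q+1)/\tau^2=\Omega(N(n,k))$.
\item[(2)] If the queries are quadratic and $\mathcal C$ consists of the single gates of degree $k\ge k_0$, then
\[
(q+1)/\tau^2\ge c_k\min\{n,1/\delta\}^{ck}.
\]
\end{enumerate}
Here $c,k_0>0$ are absolute constants, and $c_k>0$ depends only on $k$.
\end{theorem}

For example, fix $k\ge k_0$, let the width be polynomial in $n$, and take $\delta=n^{-a}$ with $0<a\le1$. The cost of error $1/4$ then lies between $n^{\Omega(ak)}$ and $n^{O(ak)+O(1)}$. Part~(1) is a variant of known correlational bounds~\cite{VW,DKKZ}, included for comparison.

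\subsection{Approach and techniques}

Everything reduces to learning a homogeneous polynomial $p$ from Gaussian inputs. On a thick shell we can separate the homogeneous parts of $f$ and $f^2$ by their dependence on the length. This simulates queries to the homogenization of $f$.

Let $M_j$ be the Hermite coefficient tensor of $p^2$ in degree $2j$, read as an $n^j\times n^j$ matrix. It has low rank, because $\partial(p)$ is small. It is too large to write down, but we can estimate its compression to any small subspace that we can describe. Suppose for a moment that the $M_j$ were positive semidefinite and that each was a partial trace of the next. The range of $M_{j+1}$ would then lie in $\operatorname{range}(M_j)\otimes\R^n$, and we could find the ranges one at a time. In fact the $M_j$ are indefinite, and we have no such inclusion.

We therefore follow only the trace. Euler's identity for $p^2$ says that the partial trace of $M_{j+1}$ is a known positive multiple of $M_j$. So if the compression of $M_j$ to a subspace $V$ has large trace, the same is true of the compression of $M_{j+1}$ to $V\otimes\R^n$. Discarding the kernel of the latter restores the dimension bound and leaves the trace unchanged. The subspace reached after $k$ steps may miss most of $M_k$. Still, it carries a large trace, and from this we extract a tensor correlated with $p$.

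We then subtract what we have found and repeat. The difficulty is that the residual must stay both symmetric and of low rank. We store the hypothesis as a tensor train and show that a noticeable failure of either property reveals a direction of progress by itself. The trace argument is needed only when both properties nearly hold.

\subsection{Related work}

Andoni, Panigrahy, Valiant and Zhang~\cite{APVZ} used correlations with the squared label, and subtraction of the terms already found, to learn polynomials that are sparse in a known basis. The exponent of their running time is independent of the degree. We borrow both ideas, but our gates point in unknown directions. Chen and Meka~\cite{CM} use label transformations to learn polynomials of a few linear forms; their bounds are not a fixed polynomial in the number of forms. A single polynomial gate with Gaussian input is easy once a suitable label transformation is allowed~\cite{DPLB}, so Theorem~\ref{thm:lower}(2) should be read as a statement about quadratic queries. For general queries, Oko, Song, Suzuki and Wu~\cite{OSSW} show that networks of polynomial width, with Gaussian inputs and label noise, require exponents that grow without bound with the degree. Hence, for SQ algorithms, homogeneity cannot be dropped from the Gaussian case of Theorem~\ref{thm:sphere}.

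The closest algorithms are the implicit moment methods of Liu and Li~\cite{LL} and of Diakonikolas and Kane~\cite{DK}. From them we take the device of adding one tensor factor at a time and compressing. These methods rely on positive weights, and Corollary~\ref{cor:smooth}(2) is a signed analogue, on a thick shell, of the result for cosine gates in~\cite{DK}. Positive ReLU networks were recently shown to be learnable in polynomial time~\cite{Zheng,DDWZ}; our tensor-train queries with complex Gaussian arguments follow~\cite{DK,Zheng}. Liu and Yan~\cite{LY} allow negative ReLU weights, at a cost exponential in a polynomial of their number. One of their tests uses the relation between scaling and the trace of the second Hermite matrix of a squared label, which corresponds to the first step of our recursion.

The measure $\partial(f)$ is due to Nisan and Wigderson~\cite{NW}. Algorithms based on it, such as~\cite{KS,GKS}, evaluate the target at points of their choice, and those of~\cite{GKS} also assume nondegeneracy. For random examples, K{\i}z{\i}lda\u{g}~\cite{Kiz} shows that $O_k(mn)$ samples determine a sum of $m$ powers, using rank minimization, and raises the question of efficient methods. We know of no earlier algorithm for arbitrary sums of powers, from random examples, whose exponents in $m$ and $n$ are both independent of $k$.

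The effect of the input distribution has been studied for targets depending on few directions, under random shifts~\cite{CMM} and under spherical symmetry~\cite{JKMS}. Our outer loop is a form of iterative hard thresholding, with projection to a rank larger than that of the target as in~\cite{JTK}.

\section{Tensor Trains and Hermite Expansions}

Tensors of order $d$ are elements of $(\R^n)^{\otimes d}$, with the Frobenius norm $\|\cdot\|$. Averaging over permutations of the indices is an orthogonal projection, denoted $\Sym$. \emph{Cut $s$} of a tensor $A$ is the $n^s\times n^{d-s}$ matrix whose rows are indexed by the first $s$ indices. We write $\rk A$ for the largest rank of a cut, and $e_s(A,L)$ for the distance from cut $s$ to the matrices of rank at most $L$. We write $\tr A$ for the contraction of the first index with the last, and $\Tr$ for the trace of a matrix.

A tensor with $\rk A\le L$ can be stored as a \emph{tensor train} of size $O(dnL^2)$~\cite{Ose}. The following standard operations on trains take polynomial time: linear combinations, inner and tensor products, contraction of indices with vectors, exchange of two adjacent indices, the maps $\tr^a$, and the singular value decomposition of a cut, with the singular vectors returned as trains. All tensors computed by our algorithms are stored in this form.

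\begin{lemma}\label{lem:trace}
Let $2a\le d$. If cut $a$ of $A$ has rank at most $L$, then $\|\tr^aA\|\le\sqrt L\,\|A\|$. Moreover $\rk(\tr^aA)\le(\rk A)^2$.
\end{lemma}
\begin{proof}
Take the singular value decomposition $A=\sum_{\alpha\le L}\sigma_\alpha X_\alpha\otimes Y_\alpha$ of cut $a$. The map $\tr^a$ contracts $X_\alpha$ with the last $a$ indices of $Y_\alpha$, which gives a tensor of norm at most $1$. So $\|\tr^aA\|\le\sum_\alpha\sigma_\alpha\le\sqrt L\|A\|$. For $a\le s\le d-a$ we can write $A=\sum_{\alpha,\beta\le\rk A}X_\alpha\otimes Y_{\alpha\beta}\otimes Z_\beta$, where the factors have orders $a$, $s-a$ and $d-s$. The map $\tr^a$ contracts $X_\alpha$ with $Z_\beta$ and leaves $(\rk A)^2$ terms of rank at most one across the cut.
\end{proof}

Let $[A]_L$ be the result of truncating cuts $1,\dots,d-1$ in turn to their $L$ largest singular values.

\begin{lemma}\label{lem:round}
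We have $\rk[A]_L\le L$, $\|[A]_L\|\le\|A\|$ and $\|A-[A]_L\|\le\sum_se_s(A,L)$. If $\rk T\le r$, then
\[
 \|[A]_L-T\|^2\le\|A-T\|^2+2d\sqrt{r/L}\,\|A\|\,\|T\| .
\]
\end{lemma}
\begin{proof}
Truncation of cut $s$ can be written as an orthogonal projection acting on the first $s$ indices, and also as one acting on the others. So it increases neither the norm nor the rank of any cut. When cut $s$ is reached, only projections on earlier indices have been applied, and these do not increase $e_s$. This proves the first three claims. If one truncation replaces $X$ by $X-Z$, then $\ip XZ=\|Z\|^2$ and $Z$ has operator norm at most $\|X\|/\sqrt L$ at that cut. The same cut of $T$ has nuclear norm at most $\sqrt r\|T\|$. Therefore
\[
\|X-Z-T\|^2=\|X-T\|^2-\|Z\|^2+2\ip TZ\le\|X-T\|^2+2\sqrt{r/L}\,\|X\|\|T\|.\qedhere
\]
\end{proof}

Next we recall some facts about Gaussian space; see~\cite{Janson}. Let $x,z$ be independent standard Gaussian vectors. For $A$ of order $d$, put
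\[
 \tilde I(A)(x,z)=\frac{1}{\sqrt{d!}}\operatorname{Re}\ip{A}{(x+\sqrt{-1}\,z)^{\otimes d}},\qquad I(A)(x)=\E_z\tilde I(A)(x,z).
\]
Then $I(A)=I(\Sym A)$ is a Hermite polynomial with leading part $\ip A{x^{\otimes d}}/\sqrt{d!}$, and $\E\tilde I(A)^2\le2^d\|A\|^2$. Every polynomial has a unique expansion $G=\sum_dI(G^{[d]})$ with $G^{[d]}$ symmetric of order $d$, and
\[
 \|G\|_2^2=\sum_d\|G^{[d]}\|^2,\qquad \E[G\,I(A)]=\ip{G^{[d]}}A .
\]
Hypercontractivity states that $\|G\|_t\le(t-1)^{d/2}\|G\|_2$ for $t\ge2$ and $G$ of degree at most $d$.

We need two identities. The Euler operator $\Eu=x\cdot\nabla$ is the sum of the Laplacian and the operator that multiplies $G^{[d]}$ by $d$. For symmetric $A$, the Laplacian of $I(A)$ is $\sqrt{d(d-1)}\,I(\tr A)$. Hence, for any number $K$,
\begin{equation}\label{eq:euler}
 (\Eu G-KG)^{[d]}=\sqrt{(d+1)(d+2)}\,\tr G^{[d+2]}-(K-d)G^{[d]} .
\end{equation}
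Now let $x',x''$ be independent standard Gaussian vectors. By the binomial theorem, the Hermite coefficient of $G((x'+x'')/\sqrt2)$ in degree $s$ in $x'$ and degree $d-s$ in $x''$ is
\begin{equation}\label{eq:split}
 2^{-d/2}\tbinom ds^{1/2}\cdot\bigl(\text{cut $s$ of }G^{[d]}\bigr).
\end{equation}

Finally, queries can be answered from examples.

\begin{lemma}\label{lem:simulate}
Let $y=f(x)+\xi$, where $\xi$ is centered, independent of $x$ and of known variance, and let $\|y\|_8\le M$ with $M\ge1$. An algorithm of cost $Q$ can be simulated with $\poly(Q,M)$ examples and time, with additional failure probability $1/100$. If $f$ is a polynomial of degree at most $k$, then $\|f\|_8\le2^{O(k)}\|f\|_2$ under the Gaussian distribution and under every $D_\delta$.
\end{lemma}
\begin{proof}
The variables $y\,h(x,\omega)$ and $(y^2-\E\xi^2)h(x,\omega)$ have the required means. By H\"older's inequality their $L^{4/3}$ norms are $O(M^2)$. Independent centered variables satisfy $\E|\sum X_j|^{4/3}\le2\sum\E|X_j|^{4/3}$~\cite{vBE}, so an average of $N$ copies has expected error $O(M^2N^{-1/4})$. Use fresh examples for each query, Markov's inequality and a union bound.

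Hypercontractivity also holds on the sphere~\cite{Beckner}, and gives $\|f(\rho\,\cdot)\|_8\le2^{O(k)}\|f(\rho\,\cdot)\|_2$ for each $\rho$. The orthonormal Legendre polynomial of degree $j$ on $[1-\delta,1]$ is bounded there by $\sqrt{2j+1}$. Expanding in $\rho$ gives $\|f(\rho\,\cdot)\|_2\le(k+1)\|f\|_2$.
\end{proof}

\section{Analysis of the Algorithm}

In this section the input is Gaussian unless we say otherwise. Fix a homogeneous polynomial $p$ of degree $k\ge1$ with $\partial(p)\le r$ and $\|p\|_2\le1$. Set $\Lambda=2^knr$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$.

Let $T=p^{[k]}$, so that $p(x)=\ip T{x^{\otimes k}}/\sqrt{k!}$ and $\|T\|\le1$. Up to a constant factor, the rows of cut $s$ of $T$ are the coefficient tensors of the derivatives of $p$ of order $s$. Hence $\rk T\le r$. For a train $A$ of order $k$ and norm one, a single inner product query estimates $\ip TA=\E[p\,\tilde I(A)]$.

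For any tensor $U$ of order $k$, symmetric or not, define
\[
 P_U=\sum_{0\le a\le k/2}c_aI(\tr^aU),\qquad c_a=2^{-a}\sqrt{\tbinom k{2a}\tbinom{2a}a}\le2^{k/2},
\]
and define $\tilde P_U$ in the same way with $\tilde I$ in place of $I$. These coefficients satisfy
\begin{equation}\label{eq:ca}
(2a+2)c_{a+1}=\sqrt{(k-2a)(k-2a-1)}\,c_a .
\end{equation}
Since $\Eu p=kp$, Eq.~\eqref{eq:euler} shows that $P_T=p$. By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:PU}
 \|P_U\|_2\le\|\tilde P_U\|_2\lesssim\|U\|\qquad\text{whenever }\rk U\le2r .
\end{equation}

The following lemma is the only place where the label is squared. We prove it in Section~\ref{sec:main}.

\begin{lemma}\label{lem:main}
There are $\eta,\nu\in(0,1)$ with $1/\eta,1/\nu\lesssim1$ and a procedure with the following guarantee. It receives $\zeta,\beta\in(0,1)$ and a train $U$ with $\rk U\le r$ and $\|U\|\le2$. At cost $\poly(\Lambda,1/\zeta,1/\beta)$ it outputs a list of trains of norm one. If $E=T-U$ satisfies
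\[
 \|E\|\ge\zeta\qquad\text{and}\qquad\|E-\Sym E\|\le\eta\|E\|,
\]
then with probability at least $1-\beta$ some $A$ in the list has $|\ip AE|\ge\nu\|E\|$. Each query function is a polynomial of degree at most $4k$ in $x$ and auxiliary Gaussians.
\end{lemma}

\subsection{Proof of Main Results}

We first remove the conditions on rank and symmetry. It is essential that the correlation $\mu$ below does not depend on the rank $L$.

\begin{lemma}\label{lem:progress}
Let $\mu=\eta\nu/(16k^2)$. Given $\zeta,\beta\in(0,1)$ and a train $V$ with $\rk V\le L$ and $\|T-V\|\le1$, we can compute a list of trains of norm one at cost $\poly(\Lambda,L,1/\zeta,1/\beta)$, with the following property. If $\|T-V\|\ge\zeta$, then with probability at least $1-\beta$ some $A$ in the list has $|\ip A{T-V}|\ge\mu\|T-V\|$.
\end{lemma}
\begin{proof}
Put $\Delta=\|T-V\|$. We give candidates for three cases. The list contains all of them, normalized, with zero candidates omitted.

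\emph{Case 1: $\|V-\pi V\|\ge2\mu\Delta$ for some exchange $\pi$ of adjacent indices.} The candidate is $V-\pi V$. Since $T$ is symmetric, $\ip{V-\pi V}{V-T}=\frac12\|V-\pi V\|^2$, as required.

\emph{Case 2: $e_s(V,r)\ge2\mu\Delta$ for some $s$.} Let $X_\alpha$ and $Y_{\alpha'}$ be orthonormal bases of the column and row spaces of cut $s$ of $V$. Let $\mathcal P$ be the orthogonal projection onto the span of the at most $L^2$ tensors $X_\alpha\otimes Y_{\alpha'}$. Then $\mathcal PV=V$, while cut $s$ of $\mathcal PT$ has rank at most $r$. So $G=\mathcal P(T-V)$ has norm at least $2\mu\Delta$. By querying each $\ip T{X_\alpha\otimes Y_{\alpha'}}$ we obtain $\hat G$ in the range of $\mathcal P$ with $\|\hat G-G\|\le\mu\zeta/2$. This is the candidate, and
\[
\ip{\hat G/\|\hat G\|}{T-V}=\ip{\hat G/\|\hat G\|}{G}\ge\|G\|-2\|\hat G-G\|\ge\mu\Delta .
\]

\emph{Case 3: neither holds.} Every permutation is a product of at most $\binom k2$ adjacent exchanges, so $\|V-\Sym V\|\le2\binom k2\mu\Delta$. Let $U=[V]_r$ and $E=T-U$. By Lemma~\ref{lem:round}, $\|U\|\le2$ and $\|V-U\|\le2k\mu\Delta\le\nu\Delta/8$. Hence $\|E\|\ge\Delta/2$, and
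\[
\|E-\Sym E\|=\|U-\Sym U\|\le2k^2\mu\Delta\le\eta\|E\| .
\]
The candidates are those of Lemma~\ref{lem:main}, applied with $\zeta/2$. With probability at least $1-\beta$ one of them has $|\ip A{T-V}|\ge\nu\Delta/2-\nu\Delta/8\ge\mu\Delta$.
\end{proof}

\begin{proposition}\label{prop:gauss}
At cost $\poly(\Lambda,1/\eps)$ we can compute a train $U$ with $\rk U\le r$ and $\|U\|\le2$ such that $\|p-P_U\|_2\le\eps$ with probability at least $0.99$. Each query function is a polynomial of degree at most $4k$ in $x$ and auxiliary Gaussians.
\end{proposition}
\begin{proof}
Let $\zeta\in(0,1)$ be chosen below. Put $\gamma=\mu\zeta$, and let $L$ be the least integer with $4k\sqrt{r/L}\le\gamma^2/16$. Start from $V=0$ and repeat the following steps.
\begin{enumerate}
\item Compute the list of Lemma~\ref{lem:progress}, with $\beta=\gamma^2/900$.
\item For each $A$ in the list, obtain an estimate $v_A$ of $\ip A{T-V}$ with error at most $\gamma/4$.
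\item If every $|v_A|<3\gamma/4$, stop. Otherwise pick $A$ with $|v_A|\ge3\gamma/4$ and replace $V$ by $[V+v_AA]_L$.
\end{enumerate}
When an update is made, $v=\ip A{T-V}$ has $|v|\ge\gamma/2$, and
\[
 \|T-V-v_AA\|^2=\|T-V\|^2-v^2+(v_A-v)^2\le\|T-V\|^2-3\gamma^2/16 .
\]
By induction $\|T-V\|\le1$, so $\|V+v_AA\|\le2$. By Lemma~\ref{lem:round}, rounding adds at most $\gamma^2/16$ to the squared distance. Each update therefore gains $\gamma^2/8$, and there are at most $9/\gamma^2$ rounds.

With probability at least $0.99$ no call to Lemma~\ref{lem:progress} fails. In that event the loop stops only when $\|T-V\|<\zeta$. Output $U=[V]_r$. Since $e_s(V,r)\le\|V-T\|$ for all $s$, we get $\|T-U\|\le k\zeta$. By Eq.~\eqref{eq:PU}, $\|p-P_U\|_2=\|P_{T-U}\|_2\lesssim\zeta$. It remains to take $\zeta=\eps\Lambda^{-C}$ for a large constant $C$.
\end{proof}

The hypotheses below have the form $\E_\omega\hat f(x,\omega)$. If $\E\hat f(x,\omega)^2\le M$, then averaging over $N$ independent draws of $\omega$, made once and stored, changes the hypothesis by at most $M/N$ in expected squared $L^2$ norm. So it suffices to find such a representation with $M$ within the claimed cost.

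If $k>n$, there are at most $\binom{n+k}k\le4^k$ monomials of degree at most $k$. The results for $D_\delta$ then follow by querying an orthonormal basis of their span. For $D_\delta$ we may thus assume $k\le n$. Write a standard Gaussian vector as $g=\sqrt n\,\lambda\theta$, with $\lambda\geq0$ independent of $\theta$. Then $\E\lambda^{2d}=\prod_{j<d}(1+2j/n)$, and so
\[
 \tfrac12\le\E\lambda^d\le\|\lambda^d\|_4\le2^{O(k)}\qquad(0\le d\le2k).
\]

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
The Gaussian case is Proposition~\ref{prop:gauss}, with hypothesis $\tilde P_U$. On the sphere, put $p(g)=f(g/\sqrt n)=\lambda^kf(\theta)$, which has norm $2^{O(k)}$. A query $h$ for $p^i$ is the query $\lambda^{ik}h$ for $f^i$, with $\lambda$ as auxiliary randomness. By hypercontractivity, $\|\lambda^{ik}h\|_2\le\|\lambda^{ik}\|_4\|h\|_4\le2^{O(k)}$. After rescaling, we can thus learn $p$ to error $\eps/4$. Finally $f(\theta)=\E_\lambda p(\sqrt n\lambda\theta)/\E\lambda^k$, and we apply the same formula to the hypothesis for $p$. This at most doubles the error.
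\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Write $G_d$ for the homogeneous part of degree $d$ of a polynomial $G$. With one more Gaussian variable $g_0$, define
\[
 p(g_0,g)=\sum_{d\le k}(g_0/\sqrt k)^{k-d}f_d(g/\sqrt n).
\]
This is homogeneous of degree $k$. Let $\mathcal V$ be the span of the polynomials $f(tg/\sqrt n)$, $t=1,\dots,k+1$, and all their derivatives. It has dimension at most $(k+1)r$, and by interpolation it contains each $f_d(g/\sqrt n)$. So $p$ and its derivatives lie in $\sum_{a\le k}g_0^a\mathcal V$, and $\partial(p)\le(k+1)^2r$.

We next simulate queries. The orthonormal Legendre polynomials $\ell_0,\dots,\ell_{2k}$ on $[1-\delta,1]$ have coefficients of size $(2/\delta)^{O(k)}$. Let $\ell_{j,d}$ be the coefficient of $\rho^d$ in $\ell_j$, and put $\psi_d=\sum_j\ell_{j,d}\ell_j$. Then $|\psi_d|\le(2/\delta)^{O(k)}$ on the interval, and $\E_\rho[\psi_d(\rho)G(\rho\theta)]=G_d(\theta)$ whenever $\deg G\le2k$. Homogenization commutes with squaring, so for $i=1,2$,
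\[
 p(g_0,\sqrt n\lambda\theta)^i=\E_\rho\bigl[\kappa_i\,f(\rho\theta)^i\bigr],\qquad
 \kappa_i=\sum_{d\le ik}(g_0/\sqrt k)^{ik-d}\lambda^d\psi_d(\rho).
\]
For $a\le2k$ we have $\|(g_0/\sqrt k)^a\|_4\le(4a/k)^{a/2}\le8^k$. Hence $\|\kappa_i\|_4\le(2/\delta)^{O(k)}$. Cauchy--Schwarz in $\rho$ gives $\|p\|_2\le\|\kappa_1\|_2$. A query $h$ for $p^i$ is the query $\kappa_ih$ for $f^i$, with $g_0$ and $\lambda$ as auxiliary randomness, and $\|\kappa_ih\|_2\le\|\kappa_i\|_4\|h\|_4\le(2/\delta)^{O(k)}$. So Proposition~\ref{prop:gauss} learns $p$ to any error $\eps'$ at cost $(2/\delta)^{O(k)}\poly(n,r,1/\eps')$.

It remains to return to $f$. Let $\he_j$ be the orthonormal Hermite polynomials. For $j=a+2b\le k$, the coefficient of $t^a$ in $\he_j(\sqrt k\,t)$ has absolute value
\[
 \frac{\sqrt{j!}\,k^{a/2}}{a!\,b!\,2^b}\le2^{k/2}\sqrt{k^a/a!}\le(2e)^{k/2}.
\]
As above, we obtain polynomials $\chi_a$ of degree at most $k$ and norm $2^{O(k)}$ such that $\E[\chi_a(g_0)G(g_0/\sqrt k)]$ is the coefficient of $t^a$ in $G(t)$ whenever $\deg G\le k$. Therefore
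\[
 f(\rho\theta)=\E_{g_0,\lambda}\bigl[\kappa'\,p(g_0,\sqrt n\lambda\theta)\bigr],\qquad \kappa'=\sum_{d\le k}\frac{\rho^d\chi_{k-d}(g_0)}{\E\lambda^d}.
\]
For every $\rho$ we have $\|\kappa'\|_4\le2^{O(k)}$. Substituting the hypothesis for $p$ gives error $2^{O(k)}\eps'$, and by hypercontractivity its second moment is within the claimed cost. Take $\eps'=2^{-Ck}\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $k\ge\log_2(mn/\eps)$. Obtain $\bar f$ from $f$ by replacing each gate with its Taylor polynomial of degree $k-1$ at its bias. Since $\E(u\cdot\theta)^{4k}\le(4k\|u\|^2/n)^{2k}$,
\[
 \|f-\bar f\|_4\le\frac{\sup|\phi^{(k)}|}{k!}\,(4kB^2/n)^{k/2}.
\]
By Theorem~\ref{thm:shell}, networks of width $m$, degree $k$ and norm at most $2$ are learnable to error $\eps/2$ at cost $2^{Ck}$, for an absolute constant $C$. Suppose $\|f-\bar f\|_4\le2^{-(C+3)k}$. As $|f|\le1$, we have $\|\bar f\|_4\le2$ and $\|f^i-\bar f^i\|_2\le2^{-Ck}/2$ for $i=1,2$. Answers for $f$ with half the tolerance are then valid for $\bar f$, and the hypothesis is within $\eps$ of $f$.

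The sigmoid is bounded by $1$ on the strip $|\operatorname{Im}t|\le1$, so Cauchy's estimate gives $|\phi^{(k)}|\le k!$. The required bound thus holds with $k=\lceil\log_2(mn/\eps)\rceil$ when $c$ is small. For the cosine the error is at most $(4e^2B^2/(nk))^{k/2}$, and some $k=O(B^2/n+\log(mn/\eps))$ suffices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:main}

The residual is $H=p-P_U=P_E$, where $\rk E\le2r$. Let $M_j=(H^2)^{[2j]}$, regarded also as a symmetric $n^j\times n^j$ matrix. Put $R=(2r(k+1))^4$. The number $\eta\le1/2$ will be fixed at the end, and no implied constant depends on it.

\paragraph{The procedure.}
We build matrices $W_j$ with $n^j$ rows and at most $R$ orthonormal columns, starting from $W_0=1$. For $j=0,\dots,k-1$:
\begin{enumerate}
\item Let $N_j=(W_j\otimes I_n)^\top M_{j+1}(W_j\otimes I_n)$, a matrix with at most $Rn$ rows. Compute a symmetric estimate $\hat N_j$ with entrywise error at most $\eta\zeta^2$.
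\item Let the columns of $Z_j$ be orthonormal eigenvectors of $\hat N_j$ for the $R$ eigenvalues of largest absolute value, or for all eigenvalues if there are fewer. Put $W_{j+1}=(W_j\otimes I_n)Z_j$.
\end{enumerate}
Let $\Pi=W_kW_k^\top$, a tensor of order $2k$. To produce a candidate, choose a uniformly random set $S$ of $k$ of its indices, contract these with independent standard Gaussian vectors, and normalize. The list consists of $\lceil16\cdot36^k\log(2/\beta)\rceil$ independent candidates.

The columns of $W_j$ are trains of rank at most $R$, with cores given by $Z_0,\dots,Z_{j-1}$. So each entry of $N_j$ has the form
\[
 \ip{M_{j+1}}B=\E[p^2I(B)]-2\,\E[p\,P_UI(B)]+\E[P_U^2I(B)]
\]
for a train $B$ of norm one. Replace each factor $I(B)$ or $P_U$ by $\tilde I(B)$ or $\tilde P_U$, with an independent $z$ for each factor. The first two terms are then quadratic queries, and the third can be estimated by sampling, without the oracle. The functions involved are polynomials of degree at most $4k$. Their second moments are $\lesssim1$, by Eq.~\eqref{eq:PU} and hypercontractivity. Within the stated cost, all estimates are therefore accurate with probability at least $1-\beta/2$. We assume from now on that they are.

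Scaling the $\hat N_j$ does not affect the choice of eigenvectors. For the analysis we may therefore scale $E$, and with it $H$, $M_j$ and $\hat N_j$, so that
\[
 \|E\|=1,\qquad\|E-\Sym E\|\le\eta,\qquad\|\hat N_j-N_j\|\le Rn\eta .
\]

We first show that the contractions of $E$ are nearly symmetric. In general $\tr^a$ can enlarge an error by a factor $n^{a/2}$, so this needs the rank bound.

\begin{lemma}\label{lem:sym}
For $2a\le k$ we have $\|\Sym\tr^aE-\tr^aE\|\le\sqrt{2r}\,\eta$.
\end{lemma}
\begin{proof}
Let $E'$ be the average of $E$ over permutations of the middle $k-2a$ indices. Then $\tr^aE'=\Sym\tr^aE$. Since $E'$ is the projection of $E$ onto a subspace containing $\Sym E$, we have $\|E'-E\|\le\eta$. At cut $a$, the column space of $E'-E$ lies in that of $E$. Now apply Lemma~\ref{lem:trace}.
\end{proof}

\begin{lemma}\label{lem:chain}
For $0\le j<k$ we have $\|\tr M_{j+1}-b_jM_j\|\lesssim\eta$, where $b_j=(2k-2j)/\sqrt{(2j+1)(2j+2)}$.
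\end{lemma}
\begin{proof}
We have $H^{[k-2a]}=c_a\Sym\tr^aE$. By Eqs.~\eqref{eq:euler} and~\eqref{eq:ca}, the only possibly nonzero coefficients of $\Eu H-kH$ are
\[
 (\Eu H-kH)^{[k-2a-2]}=(2a+2)c_{a+1}\Sym\tr\bigl(\Sym\tr^aE-\tr^aE\bigr).
\]
A single contraction has operator norm $\sqrt n$, so Lemma~\ref{lem:sym} gives $\|\Eu H-kH\|_2\lesssim\eta$. By the product rule,
\[
\Eu(H^2)-2kH^2=2H(\Eu H-kH).
\]
This has norm $\lesssim\eta$, by hypercontractivity and $\|H\|_2\lesssim1$. The lemma follows from Eq.~\eqref{eq:euler} with $G=H^2$, $K=2k$ and $d=2j$.
\end{proof}

\begin{lemma}\label{lem:rank}
Each $M_j$ is within distance $\lesssim\eta$ of a matrix of rank at most $R$.
\end{lemma}
\begin{proof}
Let $F(x',x'')=H((x'+x'')/\sqrt2)$. By Eq.~\eqref{eq:split}, its Hermite expansion has at most $(k+1)^2$ blocks, each a multiple of a cut of some $\Sym\tr^aE$. Define $F_0$ by replacing $\Sym\tr^aE$ with $\tr^aE$ in every block. By Lemma~\ref{lem:sym}, $\|F-F_0\|_2\lesssim\eta$. By Lemma~\ref{lem:trace}, $F_0$ is a sum of at most $(k+1)^2(2r)^2$ products of a polynomial in $x'$ and a polynomial in $x''$.

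Hence $F_0^2$ is a sum of at most $R$ such products, and its Hermite coefficient in degrees $(j,j)$ is a matrix of rank at most $R$. Both $F$ and $F_0$ have degree at most $k$, so
\[
 \|F^2-F_0^2\|_2\le\|F-F_0\|_4\|F+F_0\|_4\lesssim\eta .
\]
By Eq.~\eqref{eq:split}, the coefficient of $F^2$ in degrees $(j,j)$ is $2^{-j}\binom{2j}j^{1/2}M_j$. This factor is at least $2^{-k}$.
\end{proof}

We can now show that the trace survives all $k$ compressions.

\begin{lemma}\label{lem:track}
If $\eta\le\Lambda^{-C}$ for a large absolute constant $C$, then $\ip\Pi{M_k}\ge1/8$.
\end{lemma}
\begin{proof}
Let $t_j=\Tr(W_j^\top M_jW_j)$. Then $t_k=\ip\Pi{M_k}$, and $t_0=\E H^2\ge\|\Sym E\|^2\ge1/4$. Since $M_{j+1}$ is a symmetric tensor, contracting any two of its indices gives $\tr M_{j+1}$. So $\Tr N_j=\Tr(W_j^\top(\tr M_{j+1})W_j)$, and Lemma~\ref{lem:chain} gives
\[
 |\Tr N_j-b_jt_j|\le\sqrt R\,\|\tr M_{j+1}-b_jM_j\|\lesssim\eta .
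\]
By Lemma~\ref{lem:rank}, $\hat N_j$ is within distance $\lesssim\eta$ of a matrix of rank at most $R$. By the Eckart--Young theorem, the discarded eigenvalues have sum of squares $\lesssim\eta^2$. There are at most $Rn$ of them, so $|\Tr\hat N_j-\Tr(Z_j^\top\hat N_jZ_j)|\lesssim\eta$. The same bound then holds for $N_j$. As $t_{j+1}=\Tr(Z_j^\top N_jZ_j)$, we conclude that
\[
 |t_{j+1}-b_jt_j|\lesssim\eta .
\]
These errors are propagated by the products
\[
 b_jb_{j+1}\cdots b_{k-1}=2^{k-j}(k-j)!\sqrt{\frac{(2j)!}{(2k)!}}\le\frac{2^{k-j}(k-j)!}{\sqrt{(2k-2j)!}}\le2^k .
\]
Thus $|t_k-b_0\cdots b_{k-1}t_0|\lesssim\eta$. Finally, $b_0\cdots b_{k-1}=2^k\binom{2k}k^{-1/2}\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\bar E=\Sym E$. Comparing leading parts in $H^2$ gives $M_k=\binom{2k}k^{1/2}\Sym(\bar E\otimes\bar E)$. For a set $S$ of $k$ indices out of $2k$, let $\bar E_S\otimes\bar E_{S^c}$ be the tensor with one copy of $\bar E$ on $S$ and the other on its complement. The average of these tensors over $S$ is $\Sym(\bar E\otimes\bar E)$. By Lemma~\ref{lem:track}, some $S$ satisfies
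\[
 \ip\Pi{\bar E_S\otimes\bar E_{S^c}}\ge2^{-k-3}.
\]
A candidate uses this $S$ with probability at least $4^{-k}$. Condition on that event, and let $A$ be the candidate before normalization.

The variable $X=\ip A{\bar E}$ is a multilinear form in $k$ Gaussian vectors. Its coefficient tensor is the contraction of $\Pi$ with $\bar E$ on $S^c$, which has inner product at least $2^{-k-3}$ with $\bar E$. As $\|\bar E\|\le1$, we get $\|X\|_2\ge2^{-k-3}$. By hypercontractivity and the Paley--Zygmund inequality, $|X|\ge2^{-k-4}$ with probability at least $9^{-k}/4$. Also $\E\|A\|^2=\|\Pi\|^2\le R$, so $\|A\|^2\le8\cdot9^kR$ except with probability $9^{-k}/8$.

Altogether, each candidate has probability at least $36^{-k}/8$ of satisfying
\[
 \frac{|\ip A{\bar E}|}{\|A\|}\ge2\nu,\qquad\text{where }\nu=\frac{2^{-k-5}}{\sqrt{8\cdot9^kR}} .
\]
Some candidate does so with probability at least $1-\beta/2$. Fix $\eta=\min\{\nu,\Lambda^{-C}\}$, with $C$ from Lemma~\ref{lem:track}. Since $\|E-\bar E\|\le\eta$, that candidate has $|\ip AE|/\|A\|\ge\nu$.
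\end{proof}

\section{Statistical query lower bounds}

Both parts of Theorem~\ref{thm:lower} use the usual second moment argument. Inner products of functions on $\R^n$ are now taken in $L^2(D_\delta)$.

\begin{lemma}\label{lem:sq}
Let $f$ be a random target with $0.45\le\|f\|_2\le1$. Let $F_1=0$ and let $F_2$ be a fixed function. Suppose $\E_f\ip{f^i-F_i}h^2\le\gamma$ for every permitted $i$, including $i=1$, and every $h$ with $\|h\|_2\le1$. If $q$ queries of tolerance $\tau\le1$ achieve error $1/4$ with probability at least $1/2$, then $(q+9)/\tau^2\ge1/(2\gamma)$.
\end{lemma}
\begin{proof}
Let the oracle answer $\ip{F_i}h$ whenever this is valid. Fix the coins of the algorithm, and consider the run in which all answers have this form. By Markov's inequality, this run is invalid for $f$ with probability at most $q\gamma/\tau^2$. Its output is a fixed function $\hat f$. If $\|\hat f-f\|_2\le1/4$, then $\hat f\ne0$ and $\ip f{\hat f/\|\hat f\|_2}^2\ge0.45^2-0.25^2>1/9$. This has probability at most $9\gamma$.
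\end{proof}

\subsection{Inner product queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
The polynomial $\operatorname{Re}(x_1+\sqrt{-1}\,x_2)^k$ is harmonic. Like every binary form of degree $k$, it is a linear combination of $k+1$ powers of linear forms. Let $f$ be a uniformly random rotation of it, scaled to norm one. The homogeneous harmonic polynomials of degree $k$ form an irreducible subspace of $L^2(D_\delta)$ of dimension $N(n,k)$. The operator $h\mapsto\E_f[\ip fhf]$ on this subspace is symmetric, commutes with rotations and has trace one. It is therefore multiplication by $1/N(n,k)$, and Lemma~\ref{lem:sq} applies with $\gamma=1/N(n,k)$.
\end{proof}

\subsection{Quadratic queries}

We need a gate $\phi$ such that neither $\phi$ nor $\phi^2-1$ has harmonics of low degree. Polynomials of this kind for the Gaussian measure appear in~\cite{OSSW}. Here we need the spherical measure and a linear bound on the degree. Let $\mu_n$ be the law of $\sqrt n\,\theta_1$.

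\begin{lemma}\label{lem:gate}
For every $J\ge1$ and all sufficiently large $n$, there is a polynomial $\phi$ of degree $O(J)$ such that $\phi$ and $\phi^2-1$ are orthogonal in $L^2(\mu_n)$ to all polynomials of degree at most $J$. Its coefficients are bounded in terms of $J$ alone.
\end{lemma}
\begin{proof}
Let $\Pi_d$ denote orthogonal projection onto the polynomials of degree at most $d$. We start with the Gaussian measure. The coefficient of $\he_j$ in $\cos(wt)$ has absolute value at most $e^{-w^2/2}w^j/\sqrt{j!}$, and $\|\he_j\|_4\le3^{j/2}$. Take $w^2=KJ$ for a large absolute constant $K$. Let $s$ be the part of $s_0=\sqrt2\cos(wt)$ in Hermite degrees $2J<j\le36KJ$. We have
\[
 \frac{(12w^2)^{j/2}}{\sqrt{j!}}\le(12K)^{3J/2}e^{J/2}\quad(j\le3J),\qquad
 \frac{(3w^2)^{j/2}}{\sqrt{j!}}\le2^{-j}\quad(j>36KJ).
\]
For large $K$ it follows that $\|s-s_0\|_4\le e^{-KJ/4}$ and $\|\Pi_{3J}\cos(2wt)\|_2\le e^{-KJ/4}$. Since $s_0^2-1=\cos(2wt)$, we get $\|\Pi_{3J}(s^2-1)\|_2\le5e^{-KJ/4}$.

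Now pass to $\mu_n$, whose moments converge to the Gaussian moments. Subtract from $s$ its projection onto degrees at most $2J$, which tends to zero. For large $n$, with all norms and projections taken in $\mu_n$, we obtain
\[
 \Pi_{2J}s=0,\qquad\|\Pi_{3J}(s^2-1)\|_2\le6e^{-KJ/4},\qquad\|v\|_6\le3^J\|v\|_2\quad(\deg v\le J).
\]
Consider the continuous map
\[
 \Phi(v)=-\tfrac12\Pi_J\bigl[v^2+(s^2-1)(1+v)^2\bigr]
\]
on the ball $\{v:\deg v\le J,\ \|v\|_2\le9^{-J}\}$. On this ball $\|v^2\|_2\le9^{-J}$. If $\deg h\le J$ and $\|h\|_2=1$, then $h(1+v)^2$ has degree at most $3J$, and so for large $K$,
\[
 |\ip{s^2-1}{h(1+v)^2}|\le6e^{-KJ/4}\|h\|_6\|1+v\|_6^2\le24\cdot27^Je^{-KJ/4}\le9^{-J}.
\]
Thus $\Phi$ maps the ball to itself, and by Brouwer's theorem it has a fixed point $v$. Put $\phi=s(1+v)$. The equation $\Phi(v)=v$ says that $\Pi_J\phi^2=1$, and $\Pi_{2J}s=0$ implies $\Pi_J\phi=0$.
\end{proof}

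Next we check that this orthogonality nearly persists across a thin shell. Let $\E_N$ denote expectation over the first coordinate $t$ of a uniform point of $S^{N-1}$. Let $P_{N,j}$ be the Legendre polynomial of degree $j$ in dimension $N$, with $P_{N,j}(1)=1$. By the Funk--Hecke theorem~\cite{Groemer}, the operator on $L^2(S^{n-1})$ with kernel $\psi(u\cdot\theta)$ acts on harmonics of degree $j$ as the scalar $\E_n[\psi P_{n,j}]$. Rodrigues' formula~\cite{Groemer} and integration by parts give
\begin{equation}\label{eq:rod}
 \E_N[\psi P_{N,j}]=\frac{\E_{N+2j}[\psi^{(j)}]}{N(N+2)\cdots(N+2j-2)} .
\end{equation}

\begin{lemma}\label{lem:spectrum}
Let $G$ be $\phi$ or $\phi^2-1$, with $\phi$ as in Lemma~\ref{lem:gate}, and let $\bar\delta=\max\{\delta,1/n\}$. For all $j\ge0$ and $\rho\in[1-\delta,1]$,
\[
 \bigl|\E_n[G(\sqrt n\rho t)P_{n,j}(t)]\bigr|=O_J(\bar\delta^{J/2}).
\]
\end{lemma}
\begin{proof}
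For $0\le b\le\ell$, put $a_{\ell,b}(\rho)=\E_{n+2b}[G^{(\ell)}(\sqrt n\rho t)]$. This is a polynomial in $\rho^2$ with degree and coefficients $O_J(1)$, and it vanishes for $\ell>\deg G$. By Eq.~\eqref{eq:rod}, the quantity to be bounded is at most $n^{-j/2}|a_{j,j}(\rho)|$. By the same equation and Lemma~\ref{lem:gate}, $a_{\ell,\ell}(1)=0$ for $\ell\le J$.

Let $N=n+2b$. The law of $t$ in dimension $N+2$ has density $\frac N{N-1}(1-t^2)=1-P_{N,2}(t)$ with respect to its law in dimension $N$. So the cases $j=2$ and $j=1$ of Eq.~\eqref{eq:rod} give
\[
 a_{\ell,b}(1)=a_{\ell,b+1}(1)+\frac n{N(N+2)}a_{\ell+2,b+2}(1)\quad(b<\ell),\qquad
 \frac{d\,a_{\ell,b}}{d(\rho^2)}=\frac n{2N}a_{\ell+2,b+1}.
\]
We claim that $a_{\ell,b}(1)=O_J(\bar\delta^{(J-\ell)/2})$. This is trivial for $\ell\ge J$. For smaller $\ell$ it follows from the first identity, by downward induction on $\ell$ and then on $b$, starting from $b=\ell$. By the second identity, the finite Taylor expansion about $\rho^2=1$ gives
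\[
 |a_{j,j}(\rho)|\le\sum_{d\ge0}\delta^d\,|a_{j+2d,j+d}(1)|=O_J(\bar\delta^{(J-j)/2}).
\]
Since $n^{-j/2}\le\bar\delta^{j/2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Choose $J=\Omega(k)$ so that the polynomial $\phi$ of Lemma~\ref{lem:gate} has degree at most $k$. By decreasing $c_k$, we may assume that $\bar\delta$ is as small as we like in terms of $k$. Let $f(x)=\frac12\phi(\sqrt n\,u\cdot x)$ with $u$ uniform on $S^{n-1}$, and let $F_2=1/4$. Lemma~\ref{lem:spectrum} with $j=0$ gives $\|f\|_2^2=1/4+O_k(\bar\delta^{J/2})$. Apply the Funk--Hecke theorem at each radius and Jensen's inequality in $\rho$. For $i=1,2$ this gives
\[
 \E_u\ip{f^i-F_i}h^2\le O_k(\bar\delta^J)\,\E_\rho\|h(\rho\,\cdot)\|_2^2=O_k(\bar\delta^J)\|h\|_2^2 .
\]
The theorem follows from Lemma~\ref{lem:sq}.
\end{proof}

\section{Discussion}

We have shown that, for one-hidden-layer networks and quadratic queries, the $n^{\Theta(k)}$ bound comes from the concentration of the input length. On a shell of constant thickness, every network of degree $k$ can be learned in time $2^{O(k)}$ times a fixed polynomial. The same is true on the sphere for homogeneous networks.

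Our algorithm is not gradient descent and its output is not a network. The question in~\cite{VW} of a fully polynomial analysis of gradient descent is therefore not settled here. We have also made no attempt to optimize the polynomial, whose exponent is large.

Two further questions seem natural. On the sphere, a sum of $m$ Legendre gates $P_{n,k}(u_j\cdot x)$ agrees with a homogeneous polynomial, but that polynomial has too many partial derivatives for Theorem~\ref{thm:sphere} to help. We do not know whether such sums, with arbitrary directions, can be learned with an exponent independent of $k$. It would also be interesting to find the true dependence on the thickness for unrestricted statistical queries.

\end{document}
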